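\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools,stmaryrd}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt}

\newcommand{\coimp}{\Yleft}
\newcommand{\KGpm}{\mathbf{K}\mathsf{G}^{2\pm}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HK}{\mathcal{H}_{\K}}
\newcommand{\Lneg}{\mathcal{L}^{\neg}}
\newcommand{\Lpos}{\mathcal{L}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\fb}{\mathsf{fb}}
\newcommand{\gw}{\mathsf{gw}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\exptime}{\mathsf{EXPTIME}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\dn}{\mathsf{dn}}

\begin{document}
\title{Global entailment in paraconsistent\\G\"{o}del modal logic on finite frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Paraconsistent G\"{o}del modal logic on finite frames}
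\institute{}
\maketitle

\begin{abstract}
We study entailment from finitely many global premises in the paraconsistent G\"{o}del modal logic $\KGpm$ on \emph{finite} bi-relational frames, in a language expanded with the global modality. Without premises and the global modality, this is the logic of finitely branching frames, which is known to be $\pspace$-complete. With premises, finite and finitely branching frames no longer agree.

We show that an entailment holds on finite frames iff it holds in all models where every formula attains a least and a greatest value, and iff its negation-free translation is provable in a Hilbert calculus with two witnessing axioms. We also prove that the problem is in $\exptime$ and that countermodels of doubly exponential size suffice. These results hold for fuzzy and crisp relations under any combination of reflexivity, symmetry, and transitivity. When none of these three conditions is imposed, the problem is $\exptime$-complete and doubly exponential countermodels are unavoidable.
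\end{abstract}

\section{Introduction\label{sec:introduction}}
A fuzzy Kripke model can be read as a network of sources that assert and deny statements, and trust one another, to various degrees. Two assumptions about such a network are natural: there are only finitely many sources, and all of them respect some background knowledge.

In the classical modal logic $\mathbf{K}$, the first assumption has no effect, because filtration turns any model of a finite theory into a finite one. This changes once degrees can be compared. The statement `every source trusts a source that is less certain of $p$' is consistent, even if each source trusts exactly one other. Yet it is false in every finite network. Thus, reasoning from premises about finite networks needs a logic of its own.

\vspace{.5em}

\textbf{G\"{o}del modal logics and their paraconsistent relatives}
G\"{o}del logic with $\Box$ and $\lozenge$ over fuzzy frames was axiomatised in~\cite{CR}, and its validity problem is $\pspace$-complete~\cite{CMRR}. B\'{\i}lkov\'{a}, Frittella, and Kozhemiachenko~\cite{BFK} introduced the paraconsistent logic $\KGpm$, whose models have two valuations and two fuzzy relations. For validity on finitely branching frames, they obtained a complete tableaux calculus, a bound on the size of countermodels, and $\pspace$-completeness. Validity on all frames was later shown to be $\pspace$-complete too~\cite{BFK2}, and tableaux for an expansion of the logic appear in~\cite{BFerK}. These decision procedures do not treat global premises.

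\vspace{.5em}

\textbf{Witnessed and finite models}
A model is \emph{witnessed} when the infima and suprema in the clauses for $\Box$ and $\lozenge$ are attained. H\'{a}jek~\cite{Hajek} axiomatised witnessed models in which every state sees every state. Ferrari, Fiorentini, Giardini, and Rodriguez~\cite{FFGR} prove that witnessed and finite G\"{o}del models validate the same formulas, and they refer to~\cite{RV} for an axiomatisation of validity in the witnessed semantics.

Global premises have mostly been studied in description logic. Borgwardt, Distel, and Pe\~{n}aloza~\cite{BDP} show that consistency of G\"{o}del ontologies over witnessed models is $\exptime$-complete. They also show that a consistent ontology may need infinitely many truth values, so their procedure does not decide whether a finite model exists. For the \L{}ukasiewicz and product modal logics, global entailment is undecidable~\cite{Vidal}.

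\vspace{.5em}

\textbf{Entailment on finite frames}
We extend the three results of~\cite{BFK} mentioned above from validity to entailment from a finite set of global premises over finite frames (Theorem~\ref{theorem:main}). Namely, we obtain a complete calculus, a doubly exponential bound on countermodels, and membership in $\exptime$. The language may contain the global modality, and each relation may be required to be crisp, reflexive, symmetric, or transitive. Without the last three conditions, we also prove $\exptime$-hardness and a doubly exponential lower bound on the size of models.

The central fact is a finite model property: a finite theory has a finite model as soon as it has a model in which every formula attains its extreme values. Accordingly, two witnessing axioms for the global modality capture all the consequences of finiteness. To the best of our knowledge, these results are new even for G\"{o}del modal logic with one valuation and one relation.

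\vspace{.5em}

\textbf{Order constraints}
We borrow two ideas from outside fuzzy logic. The first comes from logics with constraints over the integers~\cite{DD,LOS,DQ}: replace values by order types, use automata to exclude certain infinite monotone chains, and realise a regular solution by numbers. Our $\exptime$ bound follows this pattern. The second is the method of thread preservers and freezers that Ben-Amram~\cite{BenAmram} uses to build ranking functions. We adapt it to obtain the finite model property and completeness.

\vspace{.5em}

\textbf{Plan of the paper}
Section~\ref{sec:language} fixes the semantics and eliminates the De Morgan negation. In Section~\ref{sec:comparison}, we compare finite frames with finitely branching ones. Section~\ref{sec:calculus} presents the calculus and associates a quasimodel with every unprovable formula. In Section~\ref{sec:games}, we use a game to replace this quasimodel with a finite one. The main theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} lists open questions.

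\section{Language and semantics\label{sec:language}}
We first recall the operations on truth values.
\begin{definition}\label{def:algebra}
For $x,y\in[0,1]$, let $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$, and
\begin{align*}
x\rightarrow y&=\begin{cases}1&\text{if }x\leq y\\y&\text{otherwise}\end{cases}&
x\coimp y&=\begin{cases}0&\text{if }x\leq y\\x&\text{otherwise.}\end{cases}
\end{align*}
We put ${\sim}x=x\rightarrow0$ and $\triangle x=1\coimp(1\coimp x)$. Thus, $\triangle1=1$, and $\triangle x=0$ for $x<1$.
\end{definition}
We will use residuation: $x\wedge y\leq z$ iff $x\leq y\rightarrow z$. Note also that any subset of $[0,1]$ containing $0$ and $1$ is closed under the operations. A strictly increasing map between such subsets that fixes $0$ and $1$ commutes with the operations.

\begin{definition}[Frames]\label{def:frames}
A \emph{frame} is a triple $\langle W,R^+,R^-\rangle$ with $W\neq\varnothing$ and $R^+,R^-:W\times W\rightarrow[0,1]$. It is \emph{mono-relational} if $R^+=R^-$, and \emph{finitely branching} if $\{u:wR^+u\vee wR^-u>0\}$ is finite for every $w$. A relation $R$ is \emph{crisp} if its values are in $\{0,1\}$, \emph{reflexive} if $wRw=1$, \emph{symmetric} if $wRu=uRw$, and \emph{transitive} if $wRu\wedge uRs\leq wRs$, for all $w,u,s$.

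A \emph{standard class} is the class of all frames, or of all mono-relational frames, in which each relation has a prescribed (possibly empty) set of these four properties. It is \emph{basic} if nothing other than crispness is prescribed.
\end{definition}
Throughout the paper, $\K$ is a standard class. If $\K$ is mono-relational, the index~$-$ on relations and modalities is to be read as~$+$.

\begin{definition}[Language and semantics]\label{def:semantics}
Over a countable set of variables, the language $\Lneg$ is given by
\[\phi\Coloneqq p\mid\neg\phi\mid(\phi\wedge\phi)\mid(\phi\rightarrow\phi)\mid\Box\phi\mid\lozenge\phi\mid\A\phi.\]
A \emph{model} is a frame with two maps $v_1,v_2$ that give each variable a value in $[0,1]$ at each state. They are extended as follows (the state is omitted in the propositional clauses).
\begin{align*}
v_1(\neg\phi)&=v_2(\phi)&v_2(\neg\phi)&=v_1(\phi)\\
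v_1(\phi\wedge\chi)&=v_1(\phi)\wedge v_1(\chi)&v_2(\phi\wedge\chi)&=v_2(\phi)\vee v_2(\chi)\\
v_1(\phi\rightarrow\chi)&=v_1(\phi)\rightarrow v_1(\chi)&v_2(\phi\rightarrow\chi)&=v_2(\chi)\coimp v_2(\phi)\\
v_1(\Box\phi,w)&=\inf_u(wR^+u\rightarrow v_1(\phi,u))&v_2(\Box\phi,w)&=\sup_u(wR^-u\wedge v_2(\phi,u))\\
v_1(\lozenge\phi,w)&=\sup_u(wR^+u\wedge v_1(\phi,u))&v_2(\lozenge\phi,w)&=\inf_u(wR^-u\rightarrow v_2(\phi,u))\\
v_1(\A\phi,w)&=\inf_uv_1(\phi,u)&v_2(\A\phi,w)&=\sup_uv_2(\phi,u)
\end{align*}
\end{definition}
The $\A$-free fragment is the language of $\KGpm$.\footnote{The definition in~\cite{BFK} prints a supremum in the clause for $v_2(\lozenge\phi,w)$. The proofs there use the infimum, as does~\cite{BFerK}.} We abbreviate $p\rightarrow p$ by $\one$, $\neg\one$ by $\zero$, $\neg(\neg\phi\wedge\neg\chi)$ by $\phi\vee\chi$, and $\neg(\neg\chi\rightarrow\neg\phi)$ by $\phi\coimp\chi$. Then ${\sim}$, $\triangle$, and $\leftrightarrow$ are defined as expected. On $v_1$, all these connectives act as in Definition~\ref{def:algebra}. The following formulas have $v_1$-values in $\{0,1\}$ and express comparisons:
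\[\phi\preccurlyeq\chi\coloneqq\triangle(\phi\rightarrow\chi),\qquad\phi\prec\chi\coloneqq{\sim}(\chi\preccurlyeq\phi),\qquad\phi\approx\chi\coloneqq\triangle(\phi\leftrightarrow\chi).\]

\begin{definition}[Entailment]\label{def:entailment}
A \emph{model of} $\Gamma\subseteq\Lneg$ is a model where $v_1(\gamma,w)=1$ and $v_2(\gamma,w)=0$ for all $\gamma\in\Gamma$ and all $w$. It is a \emph{countermodel} to $\langle\Gamma,\phi\rangle$ if it is not a model of $\{\phi\}$. A model is \emph{globally witnessed} if $\{v_1(\chi,w):w\in W\}$ has a least and a greatest element for every $\chi\in\Lneg$.

We write $\Gamma\models^\fin_\K\phi$, $\Gamma\models^\fb_\K\phi$, and $\Gamma\models^\gw_\K\phi$ when there is no finite, finitely branching, and globally witnessed countermodel on a frame in $\K$, respectively.
\end{definition}

It is convenient to remove $\neg$ by the translations of~\cite{BFerK}. Let $\Lpos$ be the language with variables $p$ and $p^*$, primitive connectives $\zero,\one,\wedge,\vee,\rightarrow,\coimp$, and modalities $\Box_i$, $\lozenge_i$ ($i\in\{+,-\}$), $\A$, $\E$. It is interpreted in the same models by one valuation $e$. We put $e(p,w)=v_1(p,w)$ and $e(p^*,w)=v_2(p,w)$, read the connectives as in Definition~\ref{def:algebra}, and set
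\begin{align*}
e(\Box_i\phi,w)&=\inf_u(wR^iu\rightarrow e(\phi,u))&e(\A\phi,w)&=\inf_ue(\phi,u)\\
e(\lozenge_i\phi,w)&=\sup_u(wR^iu\wedge e(\phi,u))&e(\E\phi,w)&=\sup_ue(\phi,u).
\end{align*}
A model \emph{refutes} $\xi\in\Lpos$ if $e(\xi,w)<1$ for some $w$. The translations are as follows.
\begin{align*}
p^\oplus&=p&p^\ominus&=p^*\\
(\neg\phi)^\oplus&=\phi^\ominus&(\neg\phi)^\ominus&=\phi^\oplus\\
(\phi\wedge\chi)^\oplus&=\phi^\oplus\wedge\chi^\oplus&(\phi\wedge\chi)^\ominus&=\phi^\ominus\vee\chi^\ominus\\
(\phi\rightarrow\chi)^\oplus&=\phi^\oplus\rightarrow\chi^\oplus&(\phi\rightarrow\chi)^\ominus&=\chi^\ominus\coimp\phi^\ominus\\
(\Box\phi)^\oplus&=\Box_+\phi^\oplus&(\Box\phi)^\ominus&=\lozenge_-\phi^\ominus\\
(\lozenge\phi)^\oplus&=\lozenge_+\phi^\oplus&(\lozenge\phi)^\ominus&=\Box_-\phi^\ominus\\
(\A\phi)^\oplus&=\A\phi^\oplus&(\A\phi)^\ominus&=\E\phi^\ominus
\end{align*}
We put $\phi^\circ=\phi^\oplus\wedge{\sim}\phi^\ominus$ and, for finite $\Gamma$,
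\[\xi_{\Gamma,\phi}=\Big(\triangle\A\bigwedge_{\gamma\in\Gamma}\gamma^\circ\Big)\rightarrow\phi^\circ.\]

\begin{lemma}\label{lemma:translation}
A model is a countermodel to $\langle\Gamma,\phi\rangle$ iff it refutes $\xi_{\Gamma,\phi}$. In a globally witnessed model, every $\Lpos$ formula attains a least and a greatest value.
\end{lemma}
\begin{proof}
A simultaneous induction gives $e(\chi^\oplus,w)=v_1(\chi,w)$ and $e(\chi^\ominus,w)=v_2(\chi,w)$, whence the first claim. For the second, replace $p^*$, $\Box_+$, $\lozenge_+$, $\Box_-$, $\lozenge_-$, $\E$ with $\neg p$, $\Box$, $\lozenge$, $\neg\lozenge\neg$, $\neg\Box\neg$, $\neg\A\neg$. This turns any $\xi\in\Lpos$ into an $\Lneg$ formula whose $v_1$-value at every state is the $e$-value of $\xi$.
\end{proof}

\section{Finite and finitely branching frames\label{sec:comparison}}
In this section, we answer two questions.
\begin{enumerate}
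\item How is $\models^\fin_\K$ related to the logic of finitely branching frames from~\cite{BFK}?
\item How large can the smallest finite model of a set of premises be?
\end{enumerate}
Call a model \emph{coherent} if its frame is crisp and mono-relational and $v_2(p,w)=1-v_1(p,w)$ for all $p$ and $w$. Since $(1-y)\coimp(1-x)=1-(x\rightarrow y)$, this equation extends to all formulas by induction. Hence, in coherent models, it suffices to check $v_1$. Their frames belong to every basic class.

\begin{proposition}\label{prop:fb}
\begin{enumerate}
\item If $\phi$ is $\A$-free, then $\varnothing\models^\fin_\K\phi$ iff $\varnothing\models^\fb_\K\phi$.
\item If $\K$ is basic, then $\{\Box p\prec p\}\models^\fin_\K\zero$ but $\{\Box p\prec p\}\not\models^\fb_\K\zero$.
\end{enumerate}
\end{proposition}
\begin{proof}
For 1., finite frames are finitely branching. Conversely, let $\phi$ have modal depth $d$ and fail at $w$ in a finitely branching model. Restrict the model to the states reachable from $w$ in at most $d$ steps of positive degree along either relation. The restriction is finite, its frame is in $\K$, and the values of $\phi$ at $w$ do not change.

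For 2., a finite model has a state $w$ where $v_1(p,w)$ is least, and there $v_1(\Box p,w)\geq v_1(p,w)$. So the premise has no finite model. It does hold in the coherent model on $\mathbb{N}$ with the successor relation and $v_1(p,m)=\frac{1}{m+1}$.
\end{proof}

Thus, $\models^\fin_\K$ conservatively extends validity on finitely branching frames. Note that the last model is witnessed in the usual sense, but not globally. We now turn to the second question.

\begin{theorem}\label{theorem:large}
For every $k\geq1$, there is an $\A$-free set $\Gamma_k$ with $O(k)$ subformulas that has a finite coherent model but no model with fewer than $2^{2^k-1}$ states.
\end{theorem}
\begin{proof}
We use variables $x,y,z,s,q_0,\ldots,q_{k-1}$. Put $\alpha_0={\sim}\triangle s$, $\alpha_1=\triangle s$, $\beta_j=\triangle q_j$, $\eta_0=\one$, $\eta_{j+1}=\eta_j\wedge\beta_j$, and
\[\mathsf{cp}(\alpha,\psi,\chi)=(\chi\preccurlyeq\Box(\alpha\rightarrow\psi))\wedge(\lozenge(\alpha\wedge\psi)\preccurlyeq\chi).\]
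Call $u$ a \emph{successor} of $w$ if $wR^+u=1$. If $v_1(\mathsf{cp}(\alpha,\psi,\chi),w)=1$, then $v_1(\psi,u)=v_1(\chi,w)$ for every successor $u$ with $v_1(\alpha,u)=1$. Let $\Gamma_k$ consist of
\begin{gather*}
x\prec z,\qquad z\prec y,\qquad\lozenge\one,\qquad\mathsf{cp}(\one,\beta_j,\beta_j\leftrightarrow{\sim}\eta_j)\quad(j<k),\\
{\sim}\eta_k\rightarrow(\lozenge\alpha_0\wedge\mathsf{cp}(\alpha_0,x,x)\wedge\mathsf{cp}(\alpha_0,y,z)),\\
{\sim}\eta_k\rightarrow(\lozenge\alpha_1\wedge\mathsf{cp}(\alpha_1,x,z)\wedge\mathsf{cp}(\alpha_1,y,y)).
\end{gather*}
The \emph{counter} of $w$ is $\sum_j2^jv_1(\beta_j,w)$. The \emph{interval} of $w$ is the open interval from $v_1(x,w)$ to $v_1(y,w)$.

Consider a finite model of $\Gamma_k$. Suprema are attained, so every state has a successor. Passing to a successor increases the counter by $1$ modulo $2^k$, whence some state has counter $0$. If $w$ has counter less than $2^k-1$, it has two successors whose intervals are the two parts into which $v_1(z,w)$ cuts the interval of $w$. By induction on $m\leq2^k-1$, there are $2^m$ states with counter $m$ and pairwise disjoint non-empty intervals. This gives the lower bound.

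For a coherent model, take the full binary tree of depth $2^k-1$ and add an edge from each leaf to the root. Let the counter be the depth, and let $s$ be $1$ at right children and $0$ elsewhere. Give the root the interval $(0,1)$, let $z$ always be the midpoint, and give the left and right child the lower and upper half.
\end{proof}

\section{Hilbert calculus and quasimodels\label{sec:calculus}}
A \emph{name} is an $\Lpos$ formula of the form $\zero$, $\one$, $\A\phi$, or $\E\phi$. In any model, a name has the same value at all states.

\begin{definition}[$\HK$]\label{def:calculus}
Below, $\langle\Box,\lozenge\rangle$ ranges over $\langle\Box_i,\lozenge_i\rangle$ and $\langle\A,\E\rangle$, while $c$ and $d$ range over names. The axioms of $\HK$ are:
\begin{description}
\item[(biG)] substitution instances of propositional formulas that are identically $1$ on $[0,1]$;\footnote{These can be replaced with finitely many schemes: the axioms of G\"{o}del logic with $\triangle$ from~\cite{Baaz}, together with $\one$ and $(\phi\coimp\chi)\leftrightarrow(\phi\wedge{\sim}\triangle(\phi\rightarrow\chi))$.}
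\item[(K)] $\Box(\phi\rightarrow\chi)\rightarrow(\Box\phi\rightarrow\Box\chi)$ and $\Box(\phi\rightarrow\chi)\rightarrow(\lozenge\phi\rightarrow\lozenge\chi)$;
\item[(FS)] $(\lozenge\phi\rightarrow\Box\chi)\rightarrow\Box(\phi\rightarrow\chi)$;
\item[(Ref)] $\A\phi\rightarrow\phi$ and $\phi\rightarrow\E\phi$;
\item[(Inc)] $\A\phi\rightarrow\Box_i\phi$ and $\lozenge_i\phi\rightarrow\E\phi$;
\item[(Rig)] $c\rightarrow\A c$, $\E c\rightarrow c$, $(c\preccurlyeq d)\rightarrow\A(c\preccurlyeq d)$, and $(c\prec d)\rightarrow\A(c\prec d)$;
\item[(Wit)] $\E(\phi\preccurlyeq\A\phi)$ and $\E(\E\phi\preccurlyeq\phi)$.
\end{description}
We add the following axioms for each property that $\K$ prescribes for $R^i$.
\begin{center}
\begin{tabular}{l|l}
crisp&$\triangle\Box_i\phi\rightarrow\Box_i\triangle\phi$\\
reflexive&$\Box_i\phi\rightarrow\phi$ and $\phi\rightarrow\lozenge_i\phi$\\
symmetric&$\phi\rightarrow\Box_i\lozenge_i\phi$ and $\lozenge_i\Box_i\phi\rightarrow\phi$\\
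transitive&$\Box_i\phi\rightarrow\Box_i\Box_i\phi$ and $\lozenge_i\lozenge_i\phi\rightarrow\lozenge_i\phi$
\end{tabular}
\end{center}
The rules are modus ponens, $\phi/\triangle\phi$, and $\phi/\A\phi$. We write $\vdash\phi$ if $\phi$ is provable.
\end{definition}
The schemes (K) and (FS) are familiar from G\"{o}del modal logic~\cite{CR}, and the crispness axiom is the one used in~\cite{BFK}. (Wit) is a version of H\'{a}jek's axioms~\cite{Hajek}. Note that there are no witnessing axioms for $\Box_i$ and $\lozenge_i$. By (Inc), necessitation is derivable for $\Box_i$. Hence, by (K), all modalities are provably monotone, and boxes commute with finite conjunctions.

\begin{lemma}\label{lemma:soundness}
No globally witnessed model on a frame in $\K$ refutes a theorem of~$\HK$.
\end{lemma}
\begin{proof}
The rules preserve the property of having value $1$ at all states. (Wit) holds by Lemma~\ref{lemma:translation}, and (biG), (Ref), (Inc), (Rig), and the crispness axiom are immediate. The other axioms follow by residuation from the relevant frame property and the inequalities
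\[e(\Box\phi,w)\wedge wRu\leq e(\phi,u),\qquad wRu\wedge e(\phi,u)\leq e(\lozenge\phi,w),\]
where $R$ is constantly $1$ for $\A$ and $\E$. For instance, (FS) holds since
\[e(\lozenge\phi\rightarrow\Box\chi,w)\wedge wRu\wedge e(\phi,u)\leq e(\Box\chi,w)\wedge wRu\leq e(\chi,u).\]
\end{proof}

From now on, we fix $\xi\in\Lpos$. Let $\Sigma$ consist of $\zero$, $\one$, and the subformulas of $\xi$, and let $n=|\Sigma|$. We describe a state by the values it gives to $\Sigma$.

\begin{definition}[Atoms]\label{def:atoms}
An \emph{atom} is a map $a:\Sigma\rightarrow[0,1]$ that commutes with the constants and propositional connectives and has the following property. If $\langle\Box,\lozenge\rangle$ is $\langle\A,\E\rangle$, or is $\langle\Box_i,\lozenge_i\rangle$ with $R^i$ required to be reflexive, then $a(\Box\psi)\leq a(\psi)$ for $\Box\psi\in\Sigma$ and $a(\psi)\leq a(\lozenge\psi)$ for $\lozenge\psi\in\Sigma$.

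Let $P_i$ and $Q_i$ consist of the pairs in $\Sigma\times\Sigma$ that have a form listed in an applicable row of the table.
\begin{center}
\begin{tabular}{l|c|c}
&$P_i$&$Q_i$\\\hline
always&$\langle\Box_i\psi,\psi\rangle$&$\langle\lozenge_i\psi,\psi\rangle$\\
$R^i$ required to be transitive&$\langle\Box_i\psi,\Box_i\psi\rangle$&$\langle\lozenge_i\psi,\lozenge_i\psi\rangle$\\
$R^i$ required to be symmetric&$\langle\psi,\lozenge_i\psi\rangle$&$\langle\psi,\Box_i\psi\rangle$\\
$R^i$ required to be both&$\langle\lozenge_i\psi,\lozenge_i\psi\rangle$&$\langle\Box_i\psi,\Box_i\psi\rangle$
\end{tabular}
\end{center}
For atoms $a$ and $b$, set
\[\rho_i(a,b)=\bigwedge_{\langle\chi,\psi\rangle\in P_i}(a(\chi)\rightarrow b(\psi))\wedge\bigwedge_{\langle\chi,\psi\rangle\in Q_i}(b(\psi)\rightarrow a(\chi)),\]
with $\triangle$ applied to the right-hand side if $R^i$ is required to be crisp.
\end{definition}
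This is a finite version of the canonical relation of~\cite{CR}. By residuation, for $\Box_i\psi\in\Sigma$ and $\lozenge_i\psi\in\Sigma$, respectively,
\begin{equation}\label{eq:safe}
a(\Box_i\psi)\leq\rho_i(a,b)\rightarrow b(\psi),\qquad\rho_i(a,b)\wedge b(\psi)\leq a(\lozenge_i\psi).
\end{equation}
We also have
\begin{equation}\label{eq:pairs}
\vdash\chi\rightarrow\Box_i\psi\text{ for }\langle\chi,\psi\rangle\in P_i,\qquad\vdash\lozenge_i\psi\rightarrow\chi\text{ for }\langle\chi,\psi\rangle\in Q_i.
\end{equation}
For the first three rows, these are axioms. For the last row, pass from $\lozenge_i\psi$ to $\Box_i\lozenge_i\psi$ via $\Box_i\lozenge_i\lozenge_i\psi$, and from $\lozenge_i\Box_i\psi$ to $\Box_i\psi$ via $\lozenge_i\Box_i\Box_i\psi$.

\begin{definition}[Quasimodels]\label{def:quasimodel}
An atom $b$ \emph{answers} $\delta\in\Sigma$ for an atom $a$ if $a$ and $b$ agree on the names in $\Sigma$ and
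\begin{itemize}
\item if $\delta=\Box_i\psi$, then $\rho_i(a,b)\rightarrow b(\psi)\leq a(\delta)$;
\item if $\delta=\lozenge_i\psi$, then $a(\delta)\leq\rho_i(a,b)\wedge b(\psi)$;
\item if $\delta=\A\psi$ or $\delta=\E\psi$, then $b(\psi)=a(\delta)$.
\end{itemize}
A set $T$ of atoms is a \emph{quasimodel} if, for all $a\in T$ and $\delta\in\Sigma$, some $b\in T$ answers $\delta$ for $a$. It \emph{refutes} $\xi$ if $a(\xi)<1$ for some $a\in T$.

A subset of $T$ is \emph{definable} if it consists of all $a\in T$ that satisfy a finite conjunction of conditions of the forms $a(\chi)\leq a(\psi)$, $a(\chi)<a(\psi)$, and $a(\psi)=x$ with $x\in[0,1]$. We call $T$ \emph{extremal} if $\{a(\psi):a\in X\}$ has a least and a greatest element for every $\psi\in\Sigma$ and every non-empty definable $X\subseteq T$.
\end{definition}

\begin{lemma}\label{lemma:truth}
If a finite quasimodel $T$ refutes $\xi$, then so does a model with at most $|T|$ states on a frame in $\K$.
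\end{lemma}
\begin{proof}
Take $a_0\in T$ with $a_0(\xi)<1$. Let $W$ consist of the atoms in $T$ that agree with $a_0$ on names. Put $aR^ib=\rho_i(a,b)$, and let each variable of $\Sigma$ have at $a$ the value given by $a$. Then $e(\psi,a)=a(\psi)$ for all $\psi\in\Sigma$, by induction. Indeed, for $\Box_i$ and $\lozenge_i$, one inequality is~\eqref{eq:safe}, and an answer provides the other. For $\A\psi$, every $b\in W$ satisfies $a(\A\psi)=b(\A\psi)\leq b(\psi)$, with equality for an answer. The case of $\E\psi$ is dual.

It remains to check the prescribed properties. Crispness is clear, and $\triangle$ preserves the other three, so we may disregard it. Reflexivity follows from the definition of atoms. In the symmetric case, $Q_i$ is the converse of $P_i$, whence $\rho_i(a,b)=\rho_i(b,a)$. In the transitive case, whenever $P_i$ contains $\langle\chi,\psi\rangle$, it contains $\langle\chi,\chi\rangle$ or $\langle\psi,\psi\rangle$, and the same holds for $Q_i$. As $(x\rightarrow y)\wedge(y\rightarrow z)\leq x\rightarrow z$, every conjunct of $\rho_i(a_1,a_3)$ is at least $\rho_i(a_1,a_2)\wedge\rho_i(a_2,a_3)$.
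\end{proof}

Next, we build a quasimodel from an unprovable formula. The idea is to keep only the states whose values on $\Sigma$ have names. The result need not be finite.

\begin{lemma}\label{lemma:term}
If $\nvdash\xi$, then some extremal quasimodel refutes $\xi$.
\end{lemma}
\begin{proof}
An \emph{assignment} is a map $\Lpos\rightarrow[0,1]$ that commutes with the constants and propositional connectives; thus, modal formulas are treated as variables. A formula \emph{holds} at an assignment if its value is $1$. A \emph{test} is a formula that has value $0$ or $1$ at every assignment.

Assignments are compact: if each finite subset of a set of formulas holds at some assignment, then so does the whole set. Indeed, whether a formula holds depends only on how $0$, $1$, and finitely many variables and modal formulas are ordered. Classical compactness gives a suitable total preorder, and every countable bounded linear order with at least two elements embeds into $[0,1]$ with its bounds preserved. This has the following consequence.
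\begin{itemize}
\item[$(*)$] Let $B$ be a set of tests, and let $\chi$ hold at every assignment where $B$ and all theorems hold. Then $\vdash\bigwedge B_0\rightarrow\chi$ for some finite $B_0\subseteq B$.
\end{itemize}
To see this, apply compactness to the theorems together with $B\cup\{\chi\prec\one\}$. We get $B_0$ and a theorem $\tau$ s.t.\ $\triangle\tau\rightarrow(\bigwedge B_0\rightarrow\chi)$ is an instance of (biG).

By $(*)$ with $B=\varnothing$, there is an assignment $h$ at which all theorems hold and $h(\xi)<1$. A \emph{point} is an assignment at which all theorems hold, as do all tests $\alpha$ with $h(\A\alpha)=1$. By (Ref), $h$ is a point. We establish three facts.

(a) \emph{If $\alpha$ is a test and $h(\E\alpha)=1$, then $\alpha$ holds at some point.} Otherwise, ${\sim}\alpha$ holds at all points. By $(*)$, necessitation, and (K), we get $h(\A{\sim}\alpha)=1$. Then (K) and (Rig) give $h(\E\alpha)\leq h(\E\zero)=0$.

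(b) \emph{Every point $w$ orders the names as $h$ does.} This follows from the last two schemes of (Rig). So $\iota_w:w(c)\mapsto h(c)$ is a well-defined strictly increasing map on the $w$-values of names. It fixes $0$ and $1$, and thus commutes with the operations.

(c) \emph{Let a test $\alpha$ hold at some point, and let $\psi\in\Lpos$. There is a name $c$ s.t.\ $c\preccurlyeq\psi$ holds at all points where $\alpha$ holds, and $c\approx\psi$ holds at one of them. The same is true with $\psi\preccurlyeq c$ in place of $c\preccurlyeq\psi$.} Take $c=\A(\alpha\rightarrow\psi)$. It is a lower bound by (Ref). By (Wit) and (a), some point $u$ has $u(\alpha\rightarrow\psi)\leq u(c)$. If $\alpha$ holds at $u$, we are done. If not, then $u(c)=1$. By (b), $c$ then has value $1$ at all points, so any point where $\alpha$ holds will do. For the second statement, argue dually with $c=\E(\alpha\wedge\psi)$.

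Call a point $w$ \emph{named} if, for each $\psi\in\Sigma$, there is a name $c$ with $w(\psi)=w(c)$. In this case, $a_w(\psi)=\iota_w(w(\psi))$ defines an atom, by (b), (Ref), and the reflexivity axioms. Let $T$ be the set of these atoms. Applying (c) to the members of $\Sigma$ in turn, and adding $c\approx\psi$ to the test each time, we obtain one more fact.

(d) \emph{A test that holds at some point holds at a named point.}

In particular, $T$ refutes $\xi$, since $\xi\prec\one$ holds at $h$.

To see that $T$ is extremal, let $X\subseteq T$ be definable and non-empty, and let $\psi\in\Sigma$. Every parameter in the definition of $X$ is a value of an atom in $T$, so it is the $h$-value of a name. Hence, there is a test $\alpha$ that holds at a named point $w$ iff $a_w\in X$. Take $c$ from the first statement of (c). Then $h(c)\leq a(\psi)$ for all $a\in X$, and (d) applied to $\alpha\wedge(c\approx\psi)$ shows that equality is attained. The greatest value is found in the same way.

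It remains to show that $T$ is a quasimodel. All its members agree with $h$ on the names in $\Sigma$, so only modal $\delta$ need attention. By (Wit), (a), (d), and (Ref), for every $\phi\in\Lpos$ there are named points $u$ and $u'$ with
\begin{equation}\label{eq:witness}
u(\phi)=u(\A\phi),\qquad u'(\phi)=u'(\E\phi).
\end{equation}
This provides answers for $\A\psi$ and $\E\psi$.

For $\Box_i$ and $\lozenge_i$, fix $a=a_w$ and names $c_\chi$ with $w(c_\chi)=w(\chi)$ for $\chi\in\Sigma$. Put
\[\theta=\bigwedge_{\langle\chi,\psi\rangle\in P_i}(c_\chi\rightarrow\psi)\wedge\bigwedge_{\langle\chi,\psi\rangle\in Q_i}(\psi\rightarrow c_\chi),\]
prefixed with $\triangle$ if $R^i$ is required to be crisp. Then $\iota_u(u(\theta))=\rho_i(a,a_u)$ for every named point $u$. We claim that $w(\Box_i\theta)=1$. By (Inc), (Rig), and~\eqref{eq:pairs},
\begin{align*}
w(\lozenge_ic_\chi)&\leq w(c_\chi)=w(\chi)\leq w(\Box_i\psi)&&\text{for }\langle\chi,\psi\rangle\in P_i,\\
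w(\lozenge_i\psi)&\leq w(\chi)=w(c_\chi)\leq w(\Box_ic_\chi)&&\text{for }\langle\chi,\psi\rangle\in Q_i.
\end{align*}
By (FS), $\Box_i$ of each conjunct holds at $w$, and hence so does $\Box_i$ of the conjunction. In the crisp case, we now apply the crispness axiom. This proves the claim.

Let $\delta=\Box_i\psi$ and $c=\A(\theta\rightarrow\psi)$. By (Inc), (K), and the claim,
\[w(c)\leq w(\Box_i(\theta\rightarrow\psi))\leq w(\delta),\]
whence $h(c)\leq a(\delta)$. By~\eqref{eq:witness}, some named $u$ has $u(\theta\rightarrow\psi)=u(c)$. Applying $\iota_u$, we get $\rho_i(a,a_u)\rightarrow a_u(\psi)=h(c)\leq a(\delta)$.

Let $\delta=\lozenge_i\psi$ and $c=\E(\theta\wedge\psi)$. From $\vdash\theta\rightarrow(\psi\rightarrow(\theta\wedge\psi))$ and (K), we derive $\Box_i\theta\rightarrow(\lozenge_i\psi\rightarrow\lozenge_i(\theta\wedge\psi))$. So the claim and (Inc) give $w(\delta)\leq w(c)$, whence $a(\delta)\leq h(c)$. By~\eqref{eq:witness}, some named $u$ has $\rho_i(a,a_u)\wedge a_u(\psi)=h(c)$, as required.
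\end{proof}

\section{Constraint games\label{sec:games}}
We now keep only the order of the values. The \emph{type} of an atom $a$ is the total preorder that $a$ induces on $\Sigma$. Let $\Sigma'=\{\psi':\psi\in\Sigma\}$ be a disjoint copy of $\Sigma$. The \emph{link} of a pair of atoms $\langle a,b\rangle$ is the total preorder on $\Sigma\cup\Sigma'$ induced by $\chi\mapsto a(\chi)$ and $\psi'\mapsto b(\psi)$. Its \emph{source} and \emph{target} are the types of $a$ and $b$. We write $\equiv$ for equivalence in a preorder.

Whether $b$ answers $\delta$ for $a$ depends only on the link of $\langle a,b\rangle$. If it does answer, we speak of a \emph{$\delta$-link}. Every link is realised in any fixed set of $2n$ values containing $0$ and $1$. Hence, all types, links, and $\delta$-links can be listed in time $2^{O(n\log n)}$.

\begin{definition}[The game]\label{def:game}
A \emph{descending thread} along a sequence of links $\ell_0,\ell_1,\ldots$ is a sequence $\chi_0,\chi_1,\ldots$ in $\Sigma$ s.t.\ $\chi'_{j+1}\leq\chi_j$ in $\ell_j$ for each $j$. The $j$th step is \emph{strict} if this inequality is strict. \emph{Ascending threads} are defined with $\geq$. An infinite sequence of links is \emph{bad} if one of its suffixes has a descending or an ascending thread with infinitely many strict steps.

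The positions of the game are types. At a type $t$, \emph{Prover} chooses $\delta\in\Sigma$, and \emph{Builder} chooses a $\delta$-link with source $t$. The play continues from its target. Prover wins if Builder cannot move or if the infinite sequence of chosen links is bad. Otherwise, Builder wins.
\end{definition}

Winning strategies can be presented as finite graphs. They play the roles of open branches and closed tableaux.

\begin{definition}\label{def:graphs}
A \emph{constraint graph} is a finite directed multigraph in which each vertex $g$ carries a type $t_g$, and each edge from $g$ to $g'$ is labelled with a link with source $t_g$ and target $t_{g'}$.
\begin{itemize}
\item It is \emph{open} if no infinite path is bad and, for all $g$ and $\delta\in\Sigma$, some edge from $g$ is labelled with a $\delta$-link.
\item It is \emph{closed} if all infinite paths are bad and, for each $g$, there is $\delta_g\in\Sigma$ s.t.\ every $\delta_g$-link with source $t_g$ labels an edge from $g$.
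\end{itemize}
\end{definition}

\begin{lemma}\label{lemma:game}
From every type $t$, one of the players has a winning strategy, and the winner can be computed in time $2^{O(n^2\log n)}$. If it is Builder, then $t$ occurs in an open graph with $2^{O(n\log n)}$ vertices. If it is Prover, then $t$ occurs in a closed graph.
\end{lemma}
\begin{proof}
We use two standard results. First, a nondeterministic B\"{u}chi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. It is computable in time polynomial in this bound and the size of the alphabet~\cite{Piterman}. Second, finite parity games are positionally determined, and a game of size $s$ with $d$ priorities can be solved in time $s^{O(d)}$~\cite{Zielonka}.

Bad sequences are recognised by a B\"{u}chi automaton with $O(n)$ states. It waits, then guesses a direction and a thread, and visits an accepting state after each strict step. Determinise it and let it read the links as they are played. We obtain a parity game of size $2^{O(n\log n)}$ with $O(n)$ priorities, in which Prover's positions are pairs of a type and an automaton state. This gives the first claim.

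Fix a positional strategy for the winner. As vertices, take the positions of Prover that are reachable from the initial position under this strategy. As edges, take the rounds consistent with it. Every infinite path is a suffix of a play consistent with the strategy, and badness does not depend on finite prefixes. So the graph is open if the winner is Builder, and closed otherwise.
\end{proof}

The next lemma is the main step. An extremal quasimodel may well contain infinite descending sequences of values, so Builder cannot simply follow it. Instead, we repeatedly pass to the atoms on which some value is extreme, thereby making that value constant. The choice of the value follows~\cite{BenAmram}.

\begin{lemma}\label{lemma:freezing}
If $T$ is an extremal quasimodel, then no type of an atom in $T$ occurs in a closed graph.
\end{lemma}
\begin{proof}
Assume that such a type occurs in a closed graph $G$. A \emph{stage} consists of a non-empty set $V$ of vertices, non-empty definable sets $X_g\subseteq T$ of atoms of type $t_g$ for $g\in V$, and a set $Z$ with $\{0,1\}\subseteq Z\subseteq[0,1]$, subject to two conditions.
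\begin{enumerate}
\item[(i)] For all $g\in V$ and $a\in X_g$, there are $g'\in V$ and $b\in X_{g'}$ s.t.\ the link of $\langle a,b\rangle$ labels an edge from $g$ to $g'$.
\item[(ii)] For all $g\in V$ and $z\in Z$, there is $\zeta_{g,z}\in\Sigma$ with $a(\zeta_{g,z})=z$ for all $a\in X_g$.
\end{enumerate}
Stages exist. Indeed, let $V$ consist of the vertices whose types are realised in $T$, let $X_g$ contain all atoms of $T$ of type $t_g$, and let $Z=\{0,1\}$. For (i), take a $b$ that answers $\delta_g$ for $a$.

By (ii), $|Z|\leq n$, so we can fix a stage with $|Z|$ maximal. Let $H$ be the graph on $V$ that keeps an edge from $g$ to $g'$ iff its label is the link of a pair in $X_g\times X_{g'}$. By (i), every vertex has an outgoing edge in $H$. Restricting the stage to a strongly connected component that no edge of $H$ leaves preserves (i) and (ii). So we may assume that $H$ is strongly connected. We will find an infinite path in $H$ that is not bad.

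Call $\chi$ \emph{frozen} at $g$ if $\chi\equiv\zeta_{g,z}$ in $t_g$ for some $z\in Z$. The \emph{level} of $\chi$ at $g$ is
\[|\{z\in Z:\zeta_{g,z}\leq\chi\text{ in }t_g\}|+|\{z\in Z:\zeta_{g,z}<\chi\text{ in }t_g\}|.\]
It is odd iff $\chi$ is frozen. On an edge of $H$ from $g$ to $g'$, we have $\zeta_{g,z}\equiv\zeta'_{g',z}$ for all $z\in Z$. Hence, levels do not increase along descending threads, and a step between two equal odd levels is not strict.

For a link $\ell$, let $f_\ell(\chi)$ be a greatest $\psi$ in the target of $\ell$ s.t.\ $\psi'\leq\chi$ in $\ell$. It exists since $\zero'\leq\chi$. For a finite path $\pi$ in $H$, let $f_\pi$ be the composition of these maps along $\pi$. Each $f_\ell$ is monotone. Thus, $f_\pi(\chi)$ is a greatest endpoint of a descending thread along $\pi$ that starts at $\chi$. Moreover, $f_\pi$ sends frozen formulas to frozen ones. We say that $\chi$ \emph{survives} at $g$ if there is no finite path $\pi$ in $H$ from $g$ (including the empty one) at whose end $f_\pi(\chi)$ is frozen.

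We claim that nothing survives. Assume otherwise. The maps $f_\ell$ send survivors to survivors, so, by strong connectedness, every vertex $g$ has one. Let $\sigma_g$ be a survivor that is least in $t_g$. On an edge of $H$ from $g$ to $g'$ with label $\ell$, we have $\sigma_{g'}\leq f_\ell(\sigma_g)$ in $t_{g'}$, whence
\begin{equation}\label{eq:preserver}
\sigma'_{g'}\leq\sigma_g\text{ in }\ell.
\end{equation}
Since $T$ is extremal and $V$ is finite, $z=\min\{a(\sigma_g):g\in V,a\in X_g\}$ exists. As no $\sigma_g$ is frozen, $z\notin Z$. Put $Y_g=\{a\in X_g:a(\sigma_g)=z\}$. Given $a\in Y_g$, take $g'$ and $b$ as in (i). By~\eqref{eq:preserver}, $b(\sigma_{g'})\leq z$, so $b\in Y_{g'}$ by the choice of $z$. Hence, the non-empty sets $Y_g$ form a stage together with $Z\cup\{z\}$. This contradicts maximality and proves the claim.

It follows that from every vertex there is a non-empty path $\pi$ s.t.\ $f_\pi(\chi)$ is frozen for \emph{all} $\chi\in\Sigma$. To obtain it, treat the formulas one at a time, each time extending the path until the image of the current formula is frozen. Call such a path a \emph{descending block}. Reversing the order throughout, and using maxima in place of minima, we get an \emph{ascending block} from every vertex.

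Now concatenate descending and ascending blocks alternately into an infinite path. Consider a descending thread on one of its suffixes. Its level is eventually constant. Take a descending block $\pi$ after that moment, and let the thread enter it at $\chi$ and leave it at $\psi$. The level of $f_\pi(\chi)$ is odd and lies between the levels of $\psi$ and $\chi$, which are equal. So the constant level is odd, and the thread has only finitely many strict steps. The same holds for ascending threads. Thus, the path is not bad, although $G$ is closed. This is a contradiction.
\end{proof}

It remains to turn an open graph into a finite quasimodel. For this, we leave enough room between any two values for all later subdivisions.

\begin{lemma}\label{lemma:small}
Let $G$ be an open graph with $N$ vertices and $M=n(2n)^{2nN}$. There is a quasimodel with at most $(M+1)^n$ atoms that realises every type occurring in $G$.
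\end{lemma}
\begin{proof}
A thread along a finite path has fewer than $nN$ strict steps. Otherwise, some pair of a vertex and a formula would recur with a strict step in between, and repeating that cycle would give a bad path. Let $\dn(g,\chi)$ and $\up(g,\chi)$ be the largest numbers of strict steps in descending and ascending threads, respectively, that start at $\chi$ and run along a finite path from $g$. On an edge from $g$ to $g'$,
\begin{equation}\label{eq:rank}
\begin{aligned}
\psi'\leq\chi&\text{ implies }\dn(g',\psi)\leq\dn(g,\chi),\\
\psi'\geq\chi&\text{ implies }\up(g',\psi)\leq\up(g,\chi),
\end{aligned}
\end{equation}
and a strict hypothesis gives a strict conclusion.

Put $D=2n$ and measure lengths in units of $\frac1M$. An atom $a$ \emph{fits} $g$ if it has type $t_g$, its values are multiples of $\frac1M$, and, whenever $a(\chi_1)<a(\chi_2)$, the distance between these values is at least
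\[D^{1+\up(g,\chi_1)+\dn(g,\chi_2)}.\]
Every vertex has a fitting atom, since a type has at most $n$ classes and the exponent is less than $2nN$.

Let $a$ fit $g$, and let $\ell$ label an edge from $g$ to $g'$. We construct an atom $b$ that fits $g'$ s.t.\ $\langle a,b\rangle$ has link $\ell$. If $\psi'\equiv\chi$ in $\ell$, put $b(\psi)=a(\chi)$. Now consider a \emph{gap}, i.e., the interval between two consecutive values of $a$. Its length is some $L\geq D$, and $\ell$ places $m<n$ classes of $\Sigma'$ strictly inside it. Cut the gap at $m$ multiples of $\frac1M$ into \emph{pieces} of length at least $\lfloor L/n\rfloor\geq L/D$. Assign the cut points to these classes in order. This defines an atom $b$ with the required link.

Suppose that $b(\psi_1)<b(\psi_2)$. Let $a(\chi_1)$ be the greatest value of $a$ not above $b(\psi_1)$, and let $a(\chi_2)$ be the least value of $a$ not below $b(\psi_2)$. If $a(\chi_1)=b(\psi_1)$ and $a(\chi_2)=b(\psi_2)$, the required bound follows from~\eqref{eq:rank}. Otherwise, by~\eqref{eq:rank}, the exponent for $\psi_1,\psi_2$ at $g'$ is smaller by at least $1$ than the exponent for $\chi_1,\chi_2$ at $g$. The interval $[b(\psi_1),b(\psi_2)]$ contains a whole piece of every gap between $a(\chi_1)$ and $a(\chi_2)$. Its length is therefore at least $\frac1D$ of the distance between $a(\chi_1)$ and $a(\chi_2)$, and the bound follows again. So $b$ fits $g'$.

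Since $G$ is open, the atoms that fit some vertex form the desired quasimodel.
\end{proof}

\section{Completeness and complexity\label{sec:main}}
We can now put the lemmas together.

\begin{theorem}[$\HK$ completeness]\label{theorem:completeness}
Let $\K$ be a standard class and $\xi\in\Lpos$. The following are equivalent.
\begin{enumerate}
\item $\xi$ is provable in $\HK$.
\item No globally witnessed model on a frame in $\K$ refutes $\xi$.
\item No finite model on a frame in $\K$ refutes $\xi$.
\item Prover wins from every type in which $\xi<\one$.
\end{enumerate}
If they fail, then $\xi$ is refuted on a frame in $\K$ with $2^{2^{O(n\log n)}}$ states.
\end{theorem}
\begin{proof}
$1\Rightarrow2$ is Lemma~\ref{lemma:soundness}, and $2\Rightarrow3$ holds since finite models are globally witnessed.

For $3\Rightarrow4$ and the size bound, let Builder win from a type in which $\xi<\one$. By Lemma~\ref{lemma:game}, this type occurs in an open graph with $2^{O(n\log n)}$ vertices. By Lemma~\ref{lemma:small}, a quasimodel with $2^{2^{O(n\log n)}}$ atoms refutes $\xi$. Now apply Lemma~\ref{lemma:truth}.

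For $4\Rightarrow1$, let $\nvdash\xi$. By Lemma~\ref{lemma:term}, some extremal quasimodel contains an atom $a$ with $a(\xi)<1$. By Lemma~\ref{lemma:freezing}, the type of $a$ occurs in no closed graph. By Lemma~\ref{lemma:game}, Prover does not win from it.
\end{proof}

Returning to the paraconsistent language, we obtain our main result.

\begin{theorem}\label{theorem:main}
Let $\K$ be a standard class, and let $\Gamma\cup\{\phi\}\subseteq\Lneg$ be a finite set with $m$ subformulas.
\begin{enumerate}
\item $\Gamma\models^\fin_\K\phi$ iff $\Gamma\models^\gw_\K\phi$ iff $\xi_{\Gamma,\phi}$ is provable in $\HK$.
\item If $\Gamma\not\models^\fin_\K\phi$, there is a countermodel on a frame in $\K$ with $2^{2^{O(m\log m)}}$ states. If $\K$ is basic, then $2^{2^{\Omega(m)}}$ states may be necessary, even for $\A$-free formulas.
\item Deciding whether $\Gamma\models^\fin_\K\phi$ is in $\exptime$. If $\K$ is basic, the problem is $\exptime$-complete, even for $\A$-free formulas.
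\end{enumerate}
\end{theorem}
\begin{proof}
The formula $\xi_{\Gamma,\phi}$ has $O(m)$ subformulas. So 1.\ and the upper bound in 2.\ follow from Lemma~\ref{lemma:translation} and Theorem~\ref{theorem:completeness}. The lower bound in 2.\ is Theorem~\ref{theorem:large} with $\phi=\zero$. For membership in $\exptime$, we list the types and check condition 4 of Theorem~\ref{theorem:completeness} using Lemma~\ref{lemma:game}.

For hardness, we use the following result of~\cite{ChenLin}: it is $\exptime$-hard to decide whether a finite set $\Gamma$ of classical modal formulas is true at all states of some Kripke model. Write $\Gamma$ over $\{\zero,\wedge,\rightarrow,\Box\}$ and read it in $\Lneg$. We show that $\Gamma$ has such a Kripke model iff $\Gamma\not\models^\fin_\K\zero$.

If $\Gamma$ has one, then it has a finite one by filtration. We can view the latter as a coherent model of $\Gamma$ with values in $\{0,1\}$. Conversely, take a finite model of $\Gamma$ in the sense of Definition~\ref{def:entailment}. Let $w$ see $u$ iff $wR^+u>0$, and let $p$ be true at $w$ iff $v_1(p,w)>0$. Note that $x\rightarrow y>0$ iff $x=0$ or $y>0$, and that a finite infimum is positive iff all its terms are. By induction, a formula $\chi$ over $\{\zero,\wedge,\rightarrow,\Box\}$ is classically true at $w$ iff $v_1(\chi,w)>0$. So $\Gamma$ is true at all states. Since $\exptime$ is closed under complement, we are done.
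\end{proof}

In particular, we get a calculus and a decision procedure for validity on finitely branching frames under all the frame conditions considered here.

\begin{corollary}\label{cor:fb}
Let $\K$ be a standard class. An $\A$-free formula $\phi\in\Lneg$ is valid on all finitely branching frames in $\K$ iff $\phi^\circ$ is provable in $\HK$. This is decidable in exponential time.
\end{corollary}
\begin{proof}
Since $\vdash\triangle\A\one$, the formula $\xi_{\varnothing,\phi}$ is provable iff $\phi^\circ$ is. Now apply Proposition~\ref{prop:fb} and Theorem~\ref{theorem:main}.
\end{proof}

\begin{corollary}\label{cor:godel}
In G\"{o}del and bi-G\"{o}del modal logic with one valuation and one relation, entailment from finitely many global premises is $\exptime$-complete, both over all finite fuzzy frames and over all finite crisp frames.
\end{corollary}
\begin{proof}
Both languages are fragments of $\Lpos$. For membership, apply Theorem~\ref{theorem:completeness} and Lemma~\ref{lemma:game} to $(\triangle\A\bigwedge\Gamma)\rightarrow\phi$. The hardness proof above uses only $v_1$, $R^+$, and G\"{o}del connectives.
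\end{proof}

\section{Conclusion\label{sec:conclusion}}
We extended the completeness, finite model, and complexity results for $\KGpm$ on finitely branching frames to entailment from finitely many global premises on finite frames. For every standard class, this entailment coincides with entailment over globally witnessed models, is captured by $\HK$ via a translation, and is in $\exptime$ (Theorem~\ref{theorem:main}). For basic classes, it is $\exptime$-complete, and its smallest countermodels can be doubly exponential (Theorem~\ref{theorem:large}).

We leave three questions open. First, proofs in $\HK$ may use the global modality even when the premises and the conclusion do not. We do not know whether $\A$-free entailment on finite frames can be axiomatised by finitely many $\A$-free rules. Second, the bounds on countermodels differ by a logarithmic factor in the upper exponent, and we proved no lower bounds for classes that are not basic. Third, one may ask whether Theorem~\ref{theorem:completeness} extends to the involutive negation $1-x$ of~\cite{BFerK}. This would require the constructions of Section~\ref{sec:games} to respect the symmetry of $[0,1]$.

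\begin{thebibliography}{99}
\bibitem{Baaz}
Baaz, M.: Infinite-valued G\"{o}del logics with 0-1-projections and relativizations. In: G\"{o}del~'96. Lecture Notes in Logic, vol.~6, pp. 23--33. Springer (1996)

\bibitem{BenAmram}
Ben-Amram, A.M.: Size-change termination, monotonicity constraints and ranking functions. Logical Methods in Computer Science \textbf{6}(3) (2010)

\bibitem{BFerK}
B\'{\i}lkov\'{a}, M., Ferguson, T., Kozhemiachenko, D.: Simple tableaux for two expansions of G\"{o}del modal logic. arXiv:2401.15395 (2024)

\bibitem{BFK2}
B\'{\i}lkov\'{a}, M., Frittella, S., Kozhemiachenko, D.: Fuzzy bi-G\"{o}del modal logic and its paraconsistent relatives. arXiv:2309.16250 (2023)

\bibitem{BFK}
B\'{\i}lkov\'{a}, M., Frittella, S., Kozhemiachenko, D.: Paraconsistent G\"{o}del modal logic on bi-relational frames. arXiv:2303.14164 (2023)

\bibitem{BDP}
Borgwardt, S., Distel, F., Pe\~{n}aloza, R.: Decidable G\"{o}del description logics without the finitely-valued model property. In: Proceedings of KR 2014. AAAI Press (2014)

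\bibitem{CMRR}
Caicedo, X., Metcalfe, G., Rodr\'{\i}guez, R., Rogger, J.: Decidability of order-based modal logics. Journal of Computer and System Sciences \textbf{88}, 53--74 (2017)

\bibitem{CR}
Caicedo, X., Rodr\'{\i}guez, R.O.: Bi-modal G\"{o}del logic over $[0,1]$-valued Kripke frames. Journal of Logic and Computation \textbf{25}(1), 37--55 (2015)

\bibitem{ChenLin}
Chen, C.C., Lin, I.P.: The complexity of propositional modal theories and the complexity of consistency of propositional modal theories. In: Logical Foundations of Computer Science. LNCS, vol.~813. Springer (1994)

\bibitem{DD}
Demri, S., D'Souza, D.: An automata-theoretic approach to constraint LTL. Information and Computation \textbf{205}(3), 380--415 (2007)

\bibitem{DQ}
Demri, S., Quaas, K.: Constraint automata on infinite data trees: from CTL($\mathbb{Z}$)/CTL$^*$($\mathbb{Z}$) to decision procedures. arXiv:2302.05327 (2023)

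\bibitem{FFGR}
Ferrari, M., Fiorentini, C., Giardini, P., Rodriguez, R.O.: A G\"{o}del modal logic over witnessed models. arXiv:2606.31906 (2026)

\bibitem{Hajek}
H\'{a}jek, P.: On fuzzy modal logics S5($\mathcal{C}$). Fuzzy Sets and Systems \textbf{161}(18) (2010)

\bibitem{LOS}
Labai, N., Ortiz, M., \v{S}imkus, M.: An ExpTime upper bound for $\mathcal{ALC}$ with integers. In: Proceedings of KR 2020. Extended version: arXiv:2006.02078 (2020)

\bibitem{Piterman}
Piterman, N.: From nondeterministic B\"{u}chi and Streett automata to deterministic parity automata. Logical Methods in Computer Science \textbf{3}(3) (2007)

\bibitem{RV}
Rodriguez, R.O., Vidal, A.: Finite G\"{o}del-Kripke models (2026). Cited after~\cite{FFGR}

\bibitem{Vidal}
Vidal, A.: Undecidability and non-axiomatizability of modal many-valued logics. Journal of Symbolic Logic \textbf{87}(4) (2022)

\bibitem{Zielonka}
Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoretical Computer Science \textbf{200}, 135--183 (1998)
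\end{thebibliography}
\end{document}
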